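\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\setlist{itemsep=-0.5pt,topsep=.6ex,leftmargin=5ex}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\<{\langle}
\def\>{\rangle}
\def\phi{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Diag}{Diag}

\title{Unavoidable Local Minima in Block-Coordinate Minimization\\ of Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

Block-coordinate minimization improves a point by optimizing over one
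group of variables at a time. On a non-smooth convex problem, it can
stop short of the optimum. Werner and Pr\r{u}\v{s}a~\cite{WP19} (see
also~\cite{WPD20}) showed that some of these failures are due to a bad
choice among block minimizers, and are avoided by choosing from the
relative interior of the set of minimizers. What remains are the
\emph{interior local minima}, which no choice of minimizers can
improve. We call such a point a \emph{trap} if it is not a global
minimum.

Whether traps exist depends on how the problem is written. Dlask and
Werner~\cite{DW20} observed that the usual linear program for maximum
flow has traps and gave an equivalent one that has none. They asked
which convex problems are free of traps and how this is affected by
reformulation. For linear programs, the question is tied to constraint
propagation~\cite{DW24}, and the only obstacle is size: finitely many
search directions, given by the elementary vectors of the constraint
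matrix, remove all traps for all right-hand sides~\cite{Rock69}.
Coordinate methods for semidefinite programs instead perturb the
problem~\cite{WGS12} or give up convexity~\cite{WCK17}. One might
hope that enough auxiliary variables, constraints and blocks would
make this unnecessary.

We show that they do not, however many are used. Minimizing the
largest eigenvalue of a matrix over $m$ variables has, in general, a
trap in \emph{every} semidefinite reformulation, unless some block has
dimension at least~$m$, which is that of the whole original problem.
Up to a constant factor, the same holds for the semidefinite
relaxation of max-cut. In contrast, minimizing any sum of Euclidean
norms has a semidefinite reformulation with no traps for single
coordinates. The obstruction is a set of \emph{complex} solutions to
the optimality conditions, which small blocks cannot tell from real
ones.

Our proof starts from the factorization associated with an extended
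formulation~\cite{Yan91,GPT13}. The idea of studying it near a point
where it is analytic is due to Scheiderer~\cite{Sch18}, see
also~\cite{Faw21}. Those two papers show that certain sets have no
semidefinite description. Our problems have many, and we show that all
of them have traps.

\section{Main Results}

Let $P\subseteq\R^d$ be a non-empty compact convex set. We consider the
family of problems with optimal value
\begin{equation}
\phi(b)=\max_{y\in P}\<b,y\>,
\end{equation}
where $b\in\R^d$ specifies the instance. As in message passing, we
approach $\phi(b)$ by minimizing an upper bound. A \emph{reformulation}
consists of a finite-dimensional vector space~$V$, a linear function
$f\colon V\to\R$, and an affine map $S$ from $\R^d\times V$ to
symmetric matrices, such that
\begin{equation}
\phi(b)=\min_{u\in X_b}f(u),\qquad
X_b=\{\,u\in V\mid S(b,u)\succeq0\,\}
\label{eq:reform}
\end{equation}
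for all $b\in\R^d$. The dimension of~$V$, the order of~$S$ and its real
coefficients are unrestricted. Since $S$ may be block diagonal, this
covers any finite system of linear, second-order cone and semidefinite
constraints. Some restriction on how $b$ enters is needed to exclude
the vacuous program $\min\{u\mid u\ge\phi(b)\}$.

Let $\cI$ be a finite set of subspaces of~$V$, called \emph{blocks}. They
may overlap and need not be aligned with coordinates, but they do not
depend on~$b$. Let $M(X,f)$ be the set of minimizers of~$f$ on~$X$.
Following~\cite{WP19}, a point $u\in X_b$ is an \emph{interior local
minimum} if
\begin{equation}
u\in\ri M(X_b\cap(u+I),f)\qquad\forall I\in\cI .
\end{equation}
The reformulation \emph{has a trap} with respect to~$\cI$ if for
some~$b$ there is an interior local minimum~$u$ with $f(u)>\phi(b)$.

We prove the following facts:
\begin{itemize}
\item For every $m\ge2$ there are symmetric matrices $A_1,\dots,A_m$ of
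order less than $19m$ such that every reformulation of
\begin{equation}
\phi(B)=\min_{x\in\R^m}\lambda_{\max}(B+x_1A_1+\dots+x_mA_m)
\label{eq:eig}
\end{equation}
has a trap whenever all blocks have dimension less than~$m$. The same
holds for all sufficiently indefinite $A_1,\dots,A_m$. Blocks of
dimension~$m$ suffice (Theorem~\ref{th:eig}).
\item There is $c>0$ such that every reformulation of the max-cut
relaxation
\begin{equation}
\phi(B)=\min\{\,u_1+\dots+u_n\mid\Diag(u)\succeq B\,\}
\label{eq:cut}
\end{equation}
has a trap whenever all blocks have dimension at most $cn$
(Theorem~\ref{th:cut}).
\item For any matrices $A_1,\dots,A_n$, the problem
\begin{equation}
\phi(b)=\min_x\sum_{j=1}^n\|b_j-A_jx\|
\label{eq:norms}
\end{equation}
with Euclidean norms has a reformulation with no traps with respect to
the coordinate axes (Theorem~\ref{th:norms}).
\end{itemize}

To see what a reformulation can do, consider minimizing
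$\|x-b_1\|+\|x-b_2\|+\|x-b_3\|$ over $x\in\R^2$. If the angle of the
triangle $b_1b_2b_3$ at~$b_3$ is slightly less than $120^\circ$, then
$b_3$ is not optimal, but the descent directions at~$b_3$ form a narrow
wedge. Given finitely many search directions, we can choose the
triangle so that the closed wedge misses them all. So no finite set of
directions works for this function. By the third fact, auxiliary
variables repair it. By the first two, they cannot repair
\eqref{eq:eig} or~\eqref{eq:cut}.

The results are qualitative. The traps occur for specially chosen
instances, and we give no lower bound on their suboptimality. The
reformulation of~\eqref{eq:norms} has at least exponential size and is
not meant as a practical method.

\section{Sums of Norms Can Be Freed of Traps}

We first restate two results of~\cite{WP19}. A \emph{descent path} is a
finite sequence in~$X_b$ along which $f$ does not increase and in which
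each difference of consecutive points lies in some block.

\begin{lemma}
\label{th:paths}
Let $u\in X_b$.
\begin{enumerate}[label=(\alph*)]
\item If $f$ is constant on every descent path from~$u$, then some
interior local minimum has value $f(u)$.
\item If $u$ is an interior local minimum and all block minima are
attained, then $f$ is constant on every descent path from~$u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every point on a descent path from~$u$ minimizes~$f$ along each
block. So we can run the iteration
$u_{i+1}\in\ri M(X_b\cap(u_i+I_i),f)$ from~$u$, visiting the blocks
cyclically, and $f$ stays constant. By \cite[Theorem~14]{WP19}, such a
sequence contains an interior local minimum.

(b) On a path that decreases~$f$, take the first point that is not a
minimizer along the block of the next step. The earlier steps are exact
block minimizations, and an exact step from this point decreases~$f$.
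By \cite[Theorem~15]{WP19}, exact block minimizations that start at an
interior local minimum keep~$f$ constant.
\end{proof}

The next lemma rounds off the corners of a matrix inequality by an
amount~$\rho$. It is closely related to the first derivative relaxation
of the semidefinite cone~\cite{Sau18}.

\begin{lemma}
\label{th:round}
Let $G$ be symmetric of order~$N$, let $\rho\ge0$, and put
$G_\rho=G+(N+1)\rho I$ and $\omega=\sum_ie_i\otimes e_i$. The linear
matrix inequality
\begin{equation}
G_\rho\otimes I\succeq\rho\,\omega\omega^T
\label{eq:round}
\end{equation}
implies $G_\rho\succeq0$ and is implied by $G\succeq0$. For $\rho>0$ it
is equivalent to $G_\rho\succ0$ and $\rho\tr G_\rho^{-1}\le1$, and the
last inequality is strict if $G\succeq0$.
\end{lemma}

\begin{proof}
The case $\rho=0$ is clear. For $\rho>0$, testing~\eqref{eq:round} on
vectors $v\otimes v$ gives $G_\rho\succ0$. By the Schur complement,
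\eqref{eq:round} then says
$1\ge\rho\,\omega^T(G_\rho^{-1}\otimes I)\omega=\rho\tr G_\rho^{-1}$. If
$G\succeq0$, the right-hand side is at most $N/(N+1)$.
\end{proof}

We will let $\rho$ be a variable that can become positive exactly at
non-optimal points.

\begin{theorem}
\label{th:norms}
Problem~\eqref{eq:norms} has a reformulation in which every interior
local minimum with respect to the coordinate axes is a global minimum.
\end{theorem}

\begin{proof}
We may assume that all $w_j=b_j-A_jx$ lie in~$\R^e$. By duality,
$P=\{y\mid\|y_j\|\le1\ \forall j,\ \sum_jA_j^Ty_j=0\}$, and $x$ is optimal
iff some $y\in P$ has $y_j=w_j/\|w_j\|$ whenever $w_j\ne0$.

\emph{A test for optimality.} For $J\subseteq\{1,\dots,n\}$, the
complement of the projection of~$P$ onto $(y_j)_{j\in J}$ is open and
semialgebraic. Hence it is a finite union of sets, each defined by
finitely many strict polynomial inequalities
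\cite[Theorem~2.7.2]{BCR}. Collecting these over all~$J$ gives finite
sets $F_1,\dots,F_h$ of polynomials such that:
\begin{enumerate}[label=(\roman*)]
\item for every $i$ and $y\in P$, some $p\in F_i$ has $p(y)\le0$;
\item if $x$ is not optimal, then for some~$i$ all $p\in F_i$ depend
only on the $y_j$ with $w_j\neq0$ and are positive at
$y_j=w_j/\|w_j\|$.
\end{enumerate}
Let $\delta\ge1$ bound their degrees and let $c$ bound their absolute
values on~$P$.

Take real symmetric traceless matrices $\Gamma_1,\dots,\Gamma_e$ that
anticommute and square to the identity (Clifford generators), and put
$\Gamma(w)=\sum_aw^a\Gamma_a$. The matrix $T_j=t_jI-\Gamma(w_j)$ is
positive semidefinite iff $t_j\ge\|w_j\|$. Form a tensor product with
$\delta$ factors for each~$j$. Let $H$ be the sum, over all $n\delta$
factors, of the corresponding~$T_j$ acting on that factor. For a
polynomial~$p$, let $\hat p$ be obtained by replacing, in each monomial,
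the variables $y_j^a$ with $\Gamma_a$ acting on distinct factors
belonging to~$j$.

For $y\in P$, let $\sigma$ be the tensor product of the matrices
$(I+\Gamma(y_j))/\tr I$ over all factors. Then $\sigma\succeq0$,
$\tr\sigma=1$, and
\begin{equation}
\<\sigma,H\>=\delta\Bigl(\sum_jt_j-\<b,y\>\Bigr),\qquad
\<\sigma,\hat p\>=p(y).
\label{eq:sigma}
\end{equation}
For a unit vector~$w$, we have
$\Gamma_a\Gamma(w)+\Gamma(w)\Gamma_a=2w^aI$, so the compression of
$\Gamma_a$ to $\ker(I-\Gamma(w))$ is $w^aI$. Hence, if $t_j=\|w_j\|$
for all~$j$ and $p$ is as in~(ii), then $\hat p$ is positive definite on
$\ker H$.

\emph{The reformulation.} The variables are $\tau$, $x$, $t_j$, $z_i$,
$\rho_i$ and~$\rho$. Let $G$ be block diagonal with diagonal blocks
\[
\tau-\sum_jt_j,\qquad T_j,\qquad z_i,\qquad\rho_i,\qquad
H+z_i\hat p-\rho_iI\ \ (p\in F_i),\qquad\sum_i\rho_i-C\rho .
\]
Here $N$ is the order of~$G$ and $C=(N+1)(1+h(\delta+c+1))$. We
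minimize~$\tau$ subject to $\rho\ge0$ and~\eqref{eq:round}.

The value $\phi(b)$ is attained with $z_i=\rho_i=\rho=0$. Conversely,
a feasible point has $G\succeq-\eta I$, where $\eta=(N+1)\rho$. Put
$g=\sum_jt_j-\phi(b)$ and take $y\in P$ with $\<b,y\>=\phi(b)$. By~(i)
and~\eqref{eq:sigma}, $\rho_i\le\delta g+(c+1)\eta$ for every~$i$.
Therefore $C\rho-\eta\le h(\delta g+(c+1)\eta)$, which means
$g\ge\eta$. So $\tau\ge\sum_jt_j-\eta\ge\phi(b)$, and
\eqref{eq:reform} holds.

\emph{There are no traps.} Let $u$ be feasible with $\tau>\phi(b)$. By
Lemma~\ref{th:paths}(b), it suffices to find a descent path that
lowers~$\tau$.

Let $\rho>0$. Near~$u$, the feasible set is given by $\psi\le0$, where
$\psi=\rho^2\tr G_\rho^{-1}-\rho$ is smooth and convex on
$\{\rho>0,\ G_\rho\succ0\}$. Some point with the same~$\tau$ has
$\psi<0$: take $x$ optimal, $t_j$ slightly above $\|w_j\|$, $z_i=0$, and
$\rho_i,\rho$ positive and so small that $G\succeq0$. Thus, if
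$\psi(u)=0$, a partial derivative of~$\psi$ other than
$\partial\psi/\partial\tau$ is non-zero at~$u$, and one step makes
$\psi<0$. Once $\psi<0$, we can lower~$\tau$.

Let $\rho=0$, so that $G\succeq0$. If some $\rho_i>0$, we raise~$\rho$
and are in the previous case. Otherwise we lower each $z_i$ to zero and
then each $t_j$ to $\|w_j\|$. If $\tau>\sum_jt_j$, we lower~$\tau$. If
not, $x$ is not optimal. For $i$ as in~(ii) and small $z_i>0$, we then
have $H+z_i\hat p\succ0$ for all $p\in F_i$. So we can raise $z_i$, then
$\rho_i$, and then~$\rho$.
\end{proof}

\section{Traps from Complex Points}
\label{sec:traps}

We now give a condition on~$P$ that forces traps. We will construct
supporting hyperplanes of~$P$ with no common point in~$P$. Averaging
their optimal dual solutions gives a non-optimal point~$u$. The
hyperplanes will nevertheless meet at complex points close to~$P$. By
analytic continuation, these points force the slack matrix of~$u$ to
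have a kernel, and we place them so that no block can remove it.

\subsection{A Model Problem}

Fix $k\ge1$ and put $J=3k-2$, $s=2J$ and $p=3s$. Let
$g_1,\dots,g_J$ be non-negative vectors that span $\R^{m-1}$ and of
which any $k$ are linearly independent. For
$\xi=(\alpha,\beta,\gamma)\in\R^s\times\R^s\times\R^s=\R^p$, define
\begin{equation}
q_l(\xi)=\sum_{a=1}^Jg_{a,l}\,(\alpha_{2a-1}^2+\alpha_{2a}^2)\quad(l<m),
\qquad q_m(\xi)=2\<\alpha,\beta\>+\|\gamma\|^2 .
\end{equation}
We identify a quadratic form with its matrix and its bilinear form. We
write $q=(q_1,\dots,q_m)$, $q_\theta=\sum_l\theta_lq_l$ and
$q_+=q_1+\dots+q_{m-1}$.

Let $\cR$ be the space of real polynomials with basis
$1,\xi^1,\dots,\xi^p,q_1,\dots,q_m$, where $\xi^\mu$ are the
coordinates. Call a symmetric bilinear form~$Y$ on~$\cR$
\emph{consistent} if it is positive semidefinite and
\begin{equation}
Y(q_l,1)=\sum_{\mu,\nu}(q_l)_{\mu\nu}\,Y(\xi^\mu,\xi^\nu),\qquad
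l=1,\dots,m .
\label{eq:consistent}
\end{equation}
For each point $\xi\in\R^p$, the form $Y_\xi(r,r')=r(\xi)r'(\xi)$ is
consistent.

We say that $P$ is \emph{$k$-rich} if, for some $m$ and
$g_1,\dots,g_J$ as above, there are a linear function~$\ell$ on~$\R^d$
and a linear map~$\pi$ from~$\R^d$ to symmetric bilinear forms on~$\cR$
such that:
\begin{enumerate}[label=(R\arabic*),leftmargin=7ex]
\item $\ell(y)\ge0$ and $\pi(y)\succeq0$ for all $y\in P$;
\item if $y\in P$ and $\ell(y)=0$, then $\pi(y)$ is consistent and
non-zero;
\item for every $\xi$ in the open unit ball there is $y\in P$ such that
$\ell(y)=0$ and $\pi(y)$ is a multiple of~$Y_\xi$.
\end{enumerate}

\subsection{Configurations of Real Points}

Let $U\subseteq\R^p$ be an open ball. A \emph{configuration in~$U$} is
a tuple $(\theta,\xi_1,\dots,\xi_s)\in\R^m\times U^s$ that satisfies
\begin{equation}
q_\theta(\xi_i-\xi_j)=0\qquad\forall i<j
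\label{eq:config}
\end{equation}
and the following open conditions:
\begin{enumerate}[label=(C\arabic*),leftmargin=7ex]
\item $q_\theta$ has $2s$ positive and $s$ negative eigenvalues;
\item the $\xi_i$ are affinely independent, and $q_+$ is positive
definite on $W=\Span\{\xi_i-\xi_j\}$;
\item any $k$ of the $J$ vectors $q(\xi_{2a-1}-\xi_{2a})\in\R^m$ are
linearly independent.
\end{enumerate}
Every ball contains a configuration. Indeed, $\theta=e_m$ and
$\xi_i=(e_i,0,0)$ satisfy all the conditions, and the conditions are
preserved when the points are translated and scaled.

The following lemma is the only place where the dimension of the
blocks matters.

\begin{lemma}
\label{th:config}
Let finitely many linear spaces of real-analytic, matrix-valued
functions on $U\times U$ be given, each of dimension at most~$k$. Then
there is a configuration in~$U$ such that no non-zero function from any
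of the spaces vanishes at all the pairs $(\xi_i,\xi_j)$.
\end{lemma}

\begin{proof}
Let $T$ be the set of configurations in~$U$. The differentials of
equations~\eqref{eq:config} are
\[
\chi_{ij}=\chi_{ji}=\<q(\xi_i-\xi_j),d\theta\>
+2q_\theta(\xi_i-\xi_j,\,d\xi_i-d\xi_j).
\]
In a combination $\sum_{i<j}\lambda_{ij}\chi_{ij}$, the $d\xi_i$-part is
$2q_\theta(\sum_{j\ne i}\lambda_{ij}(\xi_i-\xi_j),d\xi_i)$, where
$\lambda_{ji}=\lambda_{ij}$. By (C1) and~(C2),
\begin{equation}
\text{the $d\xi_i$-part determines $\lambda_{ij}$ for all $j\ne i$.}
\label{eq:stress}
\end{equation}
In particular, the $\chi_{ij}$ are linearly independent even without
their $d\theta$-parts. So $T$ is a manifold, and $d\theta$ maps each of
its tangent spaces onto~$\R^m$.

Fix one of the given spaces. The configurations that fail for it form a
closed subset of~$T$. It suffices to show that this subset has empty
interior. Suppose it contains an open set. On a smaller open set, the
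linear map $\kappa\mapsto(\kappa(\xi_i,\xi_j))_{i,j}$ has constant rank,
so we can select a unit vector from its kernel smoothly. The unit
sphere has dimension at most $k-1$. Near a point where the selection
has locally constant rank, it is therefore equal to one function
$\kappa\neq0$ on a submanifold $F\subseteq T$ of codimension at most
$k-1$. Fix $t\in F$.

For each $a\le J$, the projection of~$F$ onto $(\xi_{2a-1},\xi_{2a})$
lies in the zero set of~$\kappa$, which has empty interior. So this
projection is not a submersion at~$t$. Hence some non-zero linear form
$\omega_a$ in $d\xi_{2a-1},d\xi_{2a}$ vanishes on the tangent space
of~$F$ at~$t$. Let $\bar\omega_a$ be its restriction to the tangent
space of~$T$ at~$t$. The $\bar\omega_a$ span a space of dimension at
most $k-1$.

Let $B$ index a basis of this span, and let $B'$, disjoint from~$B$,
index a basis of the span of the remaining~$\bar\omega_a$. At least
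$J-2(k-1)=k$ indices~$a$ lie in neither set. For each of them we can
write
\[
\omega_a-\sum_{a'\in B}c_{a'}\omega_{a'}=\sum_{i<j}\lambda_{ij}\chi_{ij},
\qquad
\omega_a-\sum_{a'\in B'}c_{a'}\omega_{a'}=\sum_{i<j}\lambda'_{ij}\chi_{ij}.
\]
Let $i\in\{2a-1,2a\}$ and $j\notin\{2a-1,2a\}$. The two left-hand sides
have the same $d\xi_i$-part, so $\lambda_{ij}=\lambda'_{ij}$
by~\eqref{eq:stress}. At least one of them has no $d\xi_j$-part, so this
common value is zero. It follows that $\omega_a$ is a non-zero multiple
of $\chi_{2a-1,2a}$ with its $d\theta$-part removed. Thus $\bar\omega_a$
is a non-zero multiple of $\<q(\xi_{2a-1}-\xi_{2a}),d\theta\>$. By~(C3),
any $k$ of these forms are linearly independent, a contradiction.
\end{proof}

\subsection{Moving the Points off the Real Space}

Fix a configuration. By~\eqref{eq:config} and polarization, $q_\theta$
vanishes on~$W$. Since $\dim W=s-1$, condition~(C1) gives vectors
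$n_1,\dots,n_s$ with $q_\theta(n_i,n_i)=1$ that are
$q_\theta$-orthogonal to each other and to~$W$. Put
$E=W+\Span\{n_1,\dots,n_s\}$. The form $q_\theta$ is non-negative
on~$E$, and its zero set in~$E$ is~$W$. For $\eps>0$, define
\begin{equation}
\zeta_i^\eps=\xi_i+\sqrt{-1}\,\eps n_i,\qquad
\cR_\eps=\{\,r\in\cR\mid r(\zeta_i^\eps)=0\ \ \forall i\,\}.
\end{equation}
If $r^{(2)}$ is the quadratic part of~$r$, then $r\in\cR_\eps$ means
\begin{equation}
r(\xi_i)-\eps^2r^{(2)}(n_i)=0,\qquad\<\nabla r(\xi_i),n_i\>=0
\qquad\forall i .
\label{eq:interp}
\end{equation}
The $\xi_i$ are affinely independent and the $n_i$ are linearly
independent modulo~$W$. So the $2s$ left-hand sides
of~\eqref{eq:interp} take arbitrary values already on affine functions.
Hence every $r\in\cR$ is the sum of an affine function and an element
of~$\cR_\eps$.

\begin{lemma}
\label{th:infeasible}
Let $\eps>0$. If $Y$ is consistent and $\cR_\eps\subseteq\ker Y$, then
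$Y=0$.
\end{lemma}

\begin{proof}
Define $C\succeq0$ by
$C_{\mu\nu}=Y(\xi^\mu-\xi_1^\mu,\,\xi^\nu-\xi_1^\nu)$. Expanding and
using~\eqref{eq:consistent} gives $Y(q_l(\xi-\xi_1),1)=\<q_l,C\>$ for
all~$l$. Affine functions that vanish on $\xi_1+E$ belong to~$\cR_\eps$,
so the range of~$C$ lies in~$E$. The polynomial
$q_\theta(\xi-\xi_1)+\eps^2$ also belongs to~$\cR_\eps$, so
\[
\<q_\theta,C\>+\eps^2\,Y(1,1)=0 .
\]
Both terms are non-negative. Hence $1\in\ker Y$ and the range of~$C$
lies in~$W$. Now $\<q_+,C\>=Y(q_+(\xi-\xi_1),1)=0$, so $C=0$ by~(C2).
Thus $\ker Y$ contains all affine functions as well as~$\cR_\eps$.
\end{proof}

Let $\hat U\subseteq\mathbb C^p$ be the open ball with the same center
and radius as~$U$.

\begin{lemma}
\label{th:continue}
For all small $\eps>0$, the space $\cR_\eps$ is spanned by finitely many
polynomials~$r$ with the following property: $r$ has a zero in~$U$, and
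every holomorphic function on~$\hat U$ that vanishes at all zeros
of~$r$ in~$U$ also vanishes at $\zeta_1^\eps,\dots,\zeta_s^\eps$.
\end{lemma}

\begin{proof}
From each basis element of~$\cR$, subtract an affine function so that
\eqref{eq:interp} holds, using one fixed linear interpolation rule.
This gives a spanning set of~$\cR_\eps$ whose elements~$r_\eps$ depend
polynomially on~$\eps$. Since $\dim E<p$, some non-constant affine
function vanishes on $\xi_1+E$. Add a large multiple of it to each
element of the set, and then append the function itself. We still have
a spanning set, and now each element satisfies $r_0(\xi_i)=0$ and
$\nabla r_0(\xi_i)\neq0$ for all~$i$.

By the holomorphic implicit function theorem, there is a polydisc
$\Delta\times\Delta'\subseteq\hat U$ centered at~$\xi_i$ (after
reordering the coordinates) in which, for all small~$\eps$, the zero set
of~$r_\eps$ is the graph of a holomorphic function
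$h_\eps\colon\Delta'\to\Delta$. The zero set is invariant under
conjugation, so $h_\eps$ is real at real points. Thus $r_\eps$ has zeros
in~$U$. If a holomorphic function~$\Phi$ vanishes at all of them, then
$\Phi(h_\eps(z),z)$ vanishes for real $z\in\Delta'$, and hence for all
$z\in\Delta'$. For small~$\eps$, the point $\zeta_i^\eps$ lies on this
graph.
\end{proof}

\subsection{Construction of the Trap}

Fix a reformulation of a $k$-rich set~$P$, and let
$\cX=\{(b,u)\mid S(b,u)\succeq0\}$.

\begin{lemma}
\label{th:factor}
There are an open ball~$U$ and maps $\xi\mapsto y(\xi)$ and
$\xi\mapsto Z(\xi)\succeq0$ on~$U$ such that $y(\xi)$ is as in~(R3),
$Z$ extends holomorphically to~$\hat U$, and
\begin{equation}
f(u)-\<b,y(\xi)\>=\<S(b,u),Z(\xi)\>\qquad\forall(b,u)\in\aff\cX .
\label{eq:factor}
\end{equation}
\end{lemma}

\begin{proof}
For $y\in P$, the minimum of $f(u)-\<b,y\>$ on~$\cX$ is zero, attained at
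$b=0$. On $\aff\cX$, the range of~$S$ lies in its range at a relative
interior point of~$\cX$. After restriction to $\aff\cX$ and to this
range, the matrix inequality is strictly feasible. So the dual optimum
is attained, which gives a matrix $Z\succeq0$ that satisfies the
identity for~$y$.

The function~$\phi$ is semialgebraic, and hence so is~$P$. The set of
admissible triples $(\xi,y,Z)$ is therefore semialgebraic and has a
semialgebraic selection $\xi\mapsto(y(\xi),Z(\xi))$. A semialgebraic
map is real-analytic on a dense open set~\cite[Chapter~2]{BCR}. Let $U$
be a small ball around a point of that set.
\end{proof}

\begin{theorem}
\label{th:main}
If $P$ is $k$-rich, then every reformulation has a trap with respect to
every finite set of blocks of dimension at most~$k$.
\end{theorem}

\begin{proof}
Take $U$, $y$ and $Z$ from Lemma~\ref{th:factor}. The difference of two
points of any~$X_b$ lies in the subspace
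$V_0=\{v\mid(0,v)\text{ is parallel to }\aff\cX\}$. For $v\in V_0$, let
$D_v=S(0,v)-S(0,0)$ be the corresponding change of~$S$, and put
\[
\kappa_v(\xi,\xi')=Z(\xi)\,D_v\,Z(\xi').
\]
By~\eqref{eq:factor},
\begin{equation}
\<D_v,Z(\xi)\>=f(v)\qquad\forall\xi\in U .
\label{eq:Dv}
\end{equation}
Call $v$ \emph{idle} if $\kappa_v=0$ on $U\times U$. This says that the
quadratic form of~$D_v$ vanishes on the space~$K$ spanned by the columns
of all $Z(\xi)$, $\xi\in U$. By~\eqref{eq:Dv}, an idle~$v$ has $f(v)=0$.

Apply Lemma~\ref{th:config} to the spaces
$\{\kappa_v\mid v\in I\cap V_0\}$, $I\in\cI$, and fix the resulting
configuration. Let $K_\eps$ be spanned by the columns of the real parts
of $Z(\zeta_1^\eps),\dots,Z(\zeta_s^\eps)$. A real vector that
annihilates~$Z$ on~$U$ annihilates it on~$\hat U$, so
$K_\eps\subseteq K$.

\emph{Claim.} For all small $\eps>0$ and all $I\in\cI$, if
$v\in I\cap V_0$, $f(v)\le0$ and $D_v$ is positive semidefinite
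on~$K_\eps$, then $v$ is idle.

Otherwise, one block~$I$ contains counterexamples~$v_\eps$ for a
sequence $\eps\to0$. Adding an idle vector changes neither the
hypotheses nor the conclusion. So we may take the~$v_\eps$ to be unit
vectors in a fixed complement of the idle subspace of $I\cap V_0$. A
subsequence converges to a non-idle~$v$ with $f(v)\le0$. Let $K_0$ be
spanned by the columns of $Z(\xi_1),\dots,Z(\xi_s)$. Every vector
of~$K_0$ is a limit of vectors from~$K_\eps$, so $D_v$ is positive
semidefinite on~$K_0$. By~\eqref{eq:Dv}, $\<D_v,Z(\xi_i)\>\le0$. Hence the
range of each $Z(\xi_i)$ lies in the kernel of the form $D_v$ restricted
to~$K_0$. This gives $\kappa_v(\xi_i,\xi_j)=0$ for all $i,j$, which
contradicts the choice of the configuration and proves the claim.

Fix $\eps>0$ so small that the claim and Lemma~\ref{th:continue} apply.
Let $r_1,\dots,r_h$ be the spanning set from that lemma, and define
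instances~$b_j$ by
\[
\<b_j,y\>=-\ell(y)-\pi(y)(r_j,r_j).
\]
This function is non-positive on~$P$, and it is zero at $y(\xi)$
whenever $r_j(\xi)=0$. So $\phi(b_j)=0$. Take $u_j\in X_{b_j}$ with
$f(u_j)=0$. By~\eqref{eq:factor}, at each zero $\xi\in U$ of~$r_j$ the
positive semidefinite matrices $S(b_j,u_j)$ and $Z(\xi)$ are orthogonal,
so their product is zero. Lemma~\ref{th:continue} now gives
$S(b_j,u_j)Z(\zeta_i^\eps)=0$ for all $i,j$. The average $(b,u)$ of the
pairs $(b_j,u_j)$ therefore satisfies
\[
u\in X_b,\qquad f(u)=0,\qquad K_\eps\subseteq\ker S(b,u).
\]

The point~$u$ is not optimal. Indeed, if $y\in P$ had $\<b,y\>=0$,
then (R1) would give $\ell(y)=0$ and $\cR_\eps\subseteq\ker\pi(y)$. This
contradicts (R2) and Lemma~\ref{th:infeasible}. As $P$ is compact,
$\phi(b)<0$.

Finally, consider a step from $u'$ to $u'+v$ on a descent path, where
$K_\eps\subseteq\ker S(b,u')$. Since $S(b,u')+D_v\succeq0$, the matrix
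$D_v$ is positive semidefinite on~$K_\eps$. By the claim, $v$ is idle.
So $f(v)=0$, and the quadratic form of $S(b,u'+v)\succeq0$ vanishes
on~$K_\eps$, which means $K_\eps\subseteq\ker S(b,u'+v)$. By induction,
$f=0$ on every descent path from~$u$. Lemma~\ref{th:paths}(a) gives an
interior local minimum of value $0>\phi(b)$.
\end{proof}

\section{Eigenvalue Minimization and Max-Cut}

It remains to show that the sets~$P$ behind \eqref{eq:eig}
and~\eqref{eq:cut} are rich. In the given basis of~$\cR$, a form~$Y$ is
a matrix of order $n_0=1+p+m$, and \eqref{eq:consistent} reads
$\<Q_l,Y\>=0$ for certain symmetric matrices $Q_1,\dots,Q_m$.

For part~(b) of the next theorem we use the following fact
\cite[Chapter~20]{AS04}. If every non-zero combination of the
components of a homogeneous quadratic map into~$\R^m$ has at least $m$
positive eigenvalues, then the map has a zero at which its differential
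is surjective. By homogeneity, the map then takes every value at some
non-zero point.

\begin{theorem}
\label{th:eig}
Let $m\ge2$. The least $k$ for which some reformulation
of~\eqref{eq:eig} has no traps with respect to some finite set of blocks
of dimension at most~$k$ is $k=m$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $A_l=Q_l$, where $g_a=(1,a,\dots,a^{m-2})$ for $a=1,\dots,3m-5$;
these matrices have order $19m-29$;
\item $\sum_l\theta_lA_l$ has at least $600m^3$ positive eigenvalues for
every $\theta\neq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $P=\{Y\succeq0\mid\tr Y=1,\ \<A_l,Y\>=0\ \forall l\}$. This set
contains a positive definite matrix, so the minimum in~\eqref{eq:eig}
is attained. In case~(a), take a normalized Gaussian average of the
forms~$Y_\xi$. In case~(b), use that no non-zero combination of
the~$A_l$ is semidefinite.

For the upper bound, minimize~$t$ subject to
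$tI\succeq B+\sum_lx_lA_l$, with one block for~$x$ and one for~$t$. From
a non-optimal point we can move $x$ to an optimum and then lower~$t$. By
Lemma~\ref{th:paths}(b), there are no traps.

For the lower bound, by Theorem~\ref{th:main} it suffices to show that
$P$ is $(m-1)$-rich. We use the vectors $g_a$ from~(a), any $m-1$ of
which form a non-singular Vandermonde matrix. In case~(a), take $\ell=0$
and let $\pi$ be the identity.

In case~(b), write $Q_l=\sum_ic_{i,l}h_ih_i^T$, where the matrices
$h_ih_i^T$ form a basis of the symmetric matrices of order~$n_0$. We
choose non-zero vectors~$v_i$ one by one, so that $v_i^TA_lv_i=c_{i,l}$
and $v_i^TA_lv_j=v_i^Tv_j=0$ for $j<i$. The latter conditions define a
subspace of codimension at most $(m+1)n_0^2\le600m^3-m$. On this
subspace, each non-zero combination of the~$A_l$ keeps at least $m$
positive eigenvalues, so $v_i$ exists by the fact above. The matrix
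$L=\sum_iv_ih_i^T$ is injective and satisfies $L^TA_lL=Q_l$. Let $L^+$ be
its pseudoinverse. Then $\ell(Y)=\<I-LL^+,Y\>$ and
$\pi(Y)=L^+Y(L^+)^T$ satisfy (R1)--(R3), because $Y\in P$ and
$\ell(Y)=0$ imply $Y=L\pi(Y)L^T$.
\end{proof}

Problem~\eqref{eq:cut} is also the standard semidefinite relaxation of
MAP inference with two labels. It has $n$ variables, so the following
bound is tight up to the constant.

\begin{theorem}
\label{th:cut}
There is $c>0$ such that, for all integers $1\le k\le cn$, every
reformulation of~\eqref{eq:cut} has a trap with respect to every finite
set of blocks of dimension at most~$k$.
\end{theorem}

\begin{proof}
Here $P$ is the set of Gram matrices of $n$ unit vectors in a Euclidean
space of arbitrary dimension. We show that $O(k)$ unit vectors make it
$k$-rich; any further ones are left unused. Take $m=J+1$ and $g_a=e_a$.
Then $Q_l$ has rank at most~$4$ for $l<m$, so the ranks of all the~$Q_l$
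sum to $O(k)$.

Call the sum of two fresh unit vectors a \emph{variable}. It can be any
vector of norm at most~$2$. For linear combinations $a,a',a_i$ of
variables, we can impose the following conditions:
\begin{itemize}
\item $\|a\|=1$, by requiring that $a$ equal a fresh unit vector;
\item $\|a\|=\|a'\|$, by requiring $\|z\pm a\|=\|z\pm a'\|=1$ for a fresh
variable~$z$, which is possible iff $\|a\|=\|a'\|\le1$;
\item $a\perp a'$, by requiring $\|a+a'\|=\|a-a'\|$;
\item $\sum_i\|a_i\|^2=\|\sum_iz_i\|^2$ for fresh variables~$z_i$, by
requiring $\|z_i\|=\|a_i\|$ and $z_i\perp z_1+\dots+z_{i-1}$.
\end{itemize}

Introduce a variable $w(r)$ for each basis element~$r$ of~$\cR$, extend
$w$ linearly, and put $\pi(y)(r,r')=\<w(r),w(r')\>$. This is a linear
function of the Gram matrix~$y$, and it is positive semidefinite on~$P$.
After diagonalizing~$Q_l$, the equation $\<Q_l,\pi(y)\>=0$ equates two
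sums of squared norms with $\operatorname{rank}Q_l$ terms in total. So
all $m$ equations can be imposed with $O(k)$ unit vectors. We also
impose $\|w(1)/\mu\|=1$ for a small constant $\mu>0$.

Each requirement has now been reduced to linear relations among the
unit vectors. Let $\ell(y)$ be the sum of the squared norms of their
residuals, which is linear in~$y$. Then (R1) and~(R2) hold. For~(R3), let
$w(r)=\mu\,r(\xi)\,e$ with a fixed unit vector~$e$. If $\mu$ is small
enough, then for $\|\xi\|<1$ all the norms being compared are at
most~$1$. So all the relations can be satisfied, and
$\pi(y)=\mu^2Y_\xi$. Theorem~\ref{th:main} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AS04}
A.~A. Agrachev and Y.~L. Sachkov.
\emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

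\bibitem{DW20}
T.~Dlask and T.~Werner.
A class of linear programs solvable by coordinate-wise minimization.
In \emph{Learning and Intelligent Optimization}, LNCS 12096, pages 52--67, 2020.

\bibitem{DW24}
T.~Dlask and T.~Werner.
Using constraint propagation to bound linear programs.
\emph{J. Artificial Intelligence Research}, 80:665--718, 2024.

\bibitem{Faw21}
H.~Fawzi.
The set of separable states has no finite semidefinite representation
except in dimension $3\times2$.
\emph{Comm. Math. Phys.}, 386:1319--1335, 2021.

\bibitem{GPT13}
J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas.
Lifts of convex sets and cone factorizations.
\emph{Math. Oper. Res.}, 38(2):248--264, 2013.

\bibitem{Rock69}
R.~T. Rockafellar.
The elementary vectors of a subspace of $R^N$.
In \emph{Combinatorial Mathematics and Its Applications}, pages 104--127.
University of North Carolina Press, 1969.

\bibitem{Sau18}
J.~Saunderson.
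A spectrahedral representation of the first derivative relaxation of
the positive semidefinite cone.
\emph{Optimization Letters}, 12:1475--1486, 2018.

\bibitem{Sch18}
C.~Scheiderer.
Spectrahedral shadows.
\emph{SIAM J. Applied Algebra and Geometry}, 2(1):26--44, 2018.

\bibitem{WCK17}
P.-W. Wang, W.-C. Chang, and J.~Z. Kolter.
The Mixing method: low-rank coordinate descent for semidefinite
programming with diagonal constraints. arXiv:1706.00476, 2017.

\bibitem{WGS12}
Z.~Wen, D.~Goldfarb, and K.~Scheinberg.
Block coordinate descent methods for semidefinite programming.
In \emph{Handbook on Semidefinite, Conic and Polynomial Optimization},
pages 533--564. Springer, 2012.

\bibitem{WP19}
T.~Werner and D.~Pr\r{u}\v{s}a.
Relative interior rule in block-coordinate minimization.
arXiv:1910.09488, 2019.

\bibitem{WPD20}
T.~Werner, D.~Pr\r{u}\v{s}a, and T.~Dlask.
Relative interior rule in block-coordinate descent.
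In \emph{Conf. on Computer Vision and Pattern Recognition}, 2020.

\bibitem{Yan91}
M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs.
\emph{J. Comput. System Sci.}, 43(3):441--466, 1991.

\end{thebibliography}

\end{document}
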